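# The convergence rate of the generalized Fellner–Schall method for additive, tensor product and adaptive smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the generalized Fellner–Schall update of Wood and Fasiolo (2017) converges for the smoothers it was designed to handle. The setting is penalized spline regression with random covariates, a fixed true function of finite non-zero roughness, and a basis that grows faster than the effective degrees of freedom. Let $A=\sum_k 1/(2r_k)$, where the $r_k$ are the orders of the derivatives penalized in a model term, and suppose that $A$ is the same for every term. (i) For $A<1$, the convergence factor tends to $A^2$ for additive models of univariate smooths and to $A$ for tensor product smooths, whatever the true function, covariate density or noise level. With second derivative penalties this gives $1/16$, $1/2$ and $3/4$ for smooths of one, two and three covariates. (ii) For adaptive smoothers whose limiting smoothing parameters are positive, the factor is given by an eigenvalue of an explicit stochastic matrix. (iii) For non-adaptive terms with $A<1$, a correction requiring no further matrix computation makes the factor tend to zero. (iv) For a single tensor product smooth with $1\le A<2$ and known error variance, the factor tends to one. Under a further restriction on the basis size, (i)–(iii) also hold for Poisson and logistic regression.

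## 1 Introduction

This paper concerns the speed of a widely used iteration for restricted marginal likelihood (REML) estimation of smoothing parameters. Let $\hat\beta$ minimize $\|y-X\beta\|^2+\beta^{\mathsf T}S_\lambda\beta$, where $S_\lambda=\sum_{j=1}^m\lambda_jS_j$, and put $B=X^{\mathsf T}X$. Wood and Fasiolo (2017) proposed the update

$$
\lambda_j^*=\hat\sigma^2\,\frac{\operatorname{tr}(S_\lambda^-S_j)-\operatorname{tr}\{(B+S_\lambda)^{-1}S_j\}}{\hat\beta^{\mathsf T}S_j\hat\beta}\,\lambda_j. \tag{1}
$$

Here $\hat\sigma^2$ is the known error variance, or else the residual sum of squares divided by the residual degrees of freedom at the current $\lambda$. For penalties on separate blocks of coefficients, (1) goes back to Harville (1977), Fellner (1986), Schall (1991) and MacKay (1992). The generalization admits the overlapping penalties of tensor product and adaptive smoothers; see also Rodríguez-Álvarez et al. (2019).

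Wood and Fasiolo place the speed of (1) between those of the EM algorithm and Newton's method. Their argument treats one non-overlapping penalty, with a fixed basis, and gives no rate. Yu, Shen and Song (2024) and Ollila et al. (2026) study local rates for related updates in sparse Bayesian learning, where each coefficient has its own variance. I know of no result giving the rate for a smoother with growing degrees of freedom, or saying how much overlap slows the iteration. One might expect the answer to depend on the data. For tensor product smooths it depends, in the limit, only on the orders of the penalties.

To be specific, suppose that

$$
y_i=f(x_i)+\epsilon_i,\qquad x_i\in[0,1]^d,\qquad i=1,\dots,n.
$$

The coordinates are partitioned into sets $I_t$, and $f=\sum_tf_t$, where the term $f_t$ depends only on the coordinates in $I_t$. Coordinate $k$ has a penalty order $r_k\ge1$. We write $a_k=1/(2r_k)$ and suppose that

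$$
A=\sum_{k\in I_t}a_k
$$

is the same for every term. Each $f_t$ is represented in a tensor product spline space. Its $k$th margin has $K_k$ equal knot intervals, simple knots and fixed degree $q_k\ge r_k$. The sum of these spaces has dimension $p$, and $g_\beta$ denotes its member with coefficients $\beta$.

Penalty $j$ is attached to a coordinate $k=k(j)$, and

$$
\beta^{\mathsf T}S_j\beta=J_j(g_\beta),\qquad J_j(g)=\int_{[0,1]^d} w_j\,(\partial_k^{r_k}g)^2\,dx .
$$

The fixed weight $w_j\ge0$ is a continuous function of the coordinates of the term concerned. The weights attached to any one coordinate are linearly independent and have a positive sum. A term is *plain* if each of its coordinates has one penalty, with weight 1, and *adaptive* otherwise.

For a single plain term with $A<1$ our main result takes a simple form. Let $\theta_j=\bar\lambda_j/\lambda_j$, where $\bar\lambda$ is the large sample approximation to the REML estimate. Then (1) converges to the map

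$$
\theta_j^*=A\theta_j+(1-A)\prod_k\theta_k^{-a_k}. \tag{2}
$$

At the fixed point $\theta=1$, the Jacobian of (2) has eigenvalue $A^2$ for the overall level of smoothing, and eigenvalue $A$ for every contrast between directions.

For a single univariate spline, the limiting REML equation behind (2) is known (Wahba, 1985; Krivobokova, 2013). Our eigenvalue counts combine the classical bracketing method (Courant and Hilbert, 1953) with the Fourier analysis of periodic splines (e.g. Schwarz and Krivobokova, 2016). What is new is the limit of the iteration, with overlapping penalties, and its consequences.

Section 2 derives the limit. It then obtains the convergence factor, the total number of steps, a faster update and the slowdown at $A=1$. Section 3 treats exponential family responses, and Section 4 gives examples.

## 2 Why the update has a limit

We require two assumptions.

**Assumption 1.** The $x_i$ are independent, with a continuous positive density $h$ on $[0,1]^d$. The $\epsilon_i$ are i.i.d. and independent of the $x_i$, with mean zero, variance $\sigma^2>0$ and finite fourth moment. The function $f$ is fixed, $f$ and the $\partial_k^{r_k}f$ are square integrable, and $J_j(f)>0$ for every $j$.

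**Assumption 2.** $p\log p=o(n)$. For some sequence $L_n=o(n^{A/(1+A)})$, bounded away from zero, $K_k(L_n/n)^{a_k}\to\infty$ for every $k$.

The REML estimate will be of order $n^{A/(1+A)}$, and $L_n$ is the smallest smoothing parameter considered. Assumption 2 says that the penalty, rather than the basis, limits the resolution of the fit. This is the many knots regime of Claeskens, Krivobokova and Opsomer (2009).

Let $h_t$ be the marginal density of the coordinates in $I_t$, and let $\Lambda_k(x)=\sum_{j:k(j)=k}\lambda_jw_j(x)$. Let $\omega_t$ be the volume of $\{u\in(0,\infty)^{I_t}:\sum_k(\pi u_k)^{2r_k}\le1\}$. Define

$$
U(\lambda)=\sum_t\omega_t\int(nh_t)^A\prod_{k\in I_t}\Lambda_k^{-a_k}\,dx,\qquad N(\lambda)=\frac{\pi A}{\sin\pi A}\,U(\lambda).
$$

Except in Section 2.4 we assume that $A<1$. We write $\rho=\log\lambda$ and $D_j=\partial/\partial\rho_j$, and use $c$ and $C'$ for positive constants that do not depend on $n$ or $\lambda$.

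All approximations will be uniform over

$$
\Omega_n(C)=\{\lambda:\ L_n\le\lambda_j\le CU(\lambda),\ \lambda_j\le C\lambda_l\ \text{ for all }j,l\},
$$

for any fixed $C$. **For a single plain term the restriction $\lambda_j\le C\lambda_l$ is omitted.** In either case the following hold on $\Omega_n(C)$:

- $cn^{A/(1+A)}\le U\le C'(n/L_n)^A$, so that $\max_j\lambda_j=o(n)$;
- the functions $\log\Lambda_k$ are equicontinuous, and $\Lambda_{k(j)}\ge c\lambda_j$;
- $G_j=-D_jN$ lies between $cN$ and $C'N$.

We use two standard facts about splines. First, $\sup g_\beta^2\le C'p\int g_\beta^2$. So the matrix Chernoff inequality (Tropp, 2012) and Assumption 2 give

$$
\beta^{\mathsf T}B\beta=\{1+o_p(1)\}\,n\int g_\beta^2h\quad\text{uniformly in }\beta. \tag{3}
$$

Second, univariate spline quasi-interpolants converge strongly in $L^2$, in $H^r$ and in the space of continuous functions, and have $L^2$ error $O(K^{-r})$ on $H^r$ (Schumaker, 2007, Chapter 6). Applying them in each coordinate gives a spline $f_n$, with coefficients $\beta_n$, such that

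$$
\int(f-f_n)^2=O\Big(\sum_kK_k^{-2r_k}\Big)=o(L_n/n),\qquad \int\{\partial_k^{r_k}(f-f_n)\}^2\to0. \tag{4}
$$

Let $s_i$ be the eigenvalues of $B^{-1}S_\lambda$, and let $M$ be the fixed number of them that are zero. Put

$$
E(\lambda)=\sum_{s_i>0}\log(1+1/s_i),\qquad R(\lambda)=\min_\beta\big(\|y-X\beta\|^2+\beta^{\mathsf T}S_\lambda\beta\big).
$$

Up to a constant, $E=\log|B+S_\lambda|-\log|S_\lambda|_+$. So the log restricted likelihood satisfies $-2l_r=R/\sigma^2+E$, up to terms free of $\lambda$, and (1) reads

$$
\lambda_j/\lambda_j^*=D_jR\,/\,(-\hat\sigma^2D_jE). \tag{5}
$$

It is therefore enough to approximate two scalar functions, provided that the approximations can be differentiated.

**Lemma 1.** *Let $B$ satisfy (3), let $\mathcal C(s)$ be the number of $s_i\le s$, and let $a=\min_k a_k$. For each fixed $s>0$, $\mathcal C(s)=\{1+o(1)\}Us^A$. For all $s>0$, $\mathcal C(s)\le C'\{1+U\max(s^a,s^A)\}$. The non-zero $s_i$ exceed $c/n$.*

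*Proof.* By (3) and the min-max principle we may replace $B$ by the form $n\int g^2h$.

Consider first univariate splines of degree $q$, on an interval of length $\ell$ made up of $K$ knot intervals. Let $\nu_i$ be the ordered eigenvalues of $\int(g^{(r)})^2$ relative to $\int g^2$. For periodic splines both forms are shift invariant. The eigenfunction of frequency $b\ne0$, $|b|\le K/2$, has Fourier coefficients proportional to $(b+lK)^{-q-1}$, $l\in\mathbb Z$. Its eigenvalue is

$$
(2\pi/\ell)^{2r}\,\frac{\sum_l(b+lK)^{2r-2q-2}}{\sum_l(b+lK)^{-2q-2}} .
$$

This is at least $(2\pi b/\ell)^{2r}$, and exceeds it by a factor $1+O(b^2/K^2)$. The periodic splines contain the clamped splines, meaning those that remain splines when extended by zero. They are contained in the unrestricted splines, and both codimensions are at most $q$. By interlacing, for all three spaces, $\nu_i\ge c(i-C')_+^{2r}$ for every $i$, and $\nu_i\sim(\pi i/\ell)^{2r}$ when $i\to\infty$ with $i/K\to0$.

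Now take one term, and cut its domain along knots into boxes with sides close to a small fixed length. The term's spline space contains the direct sum of the clamped tensor product spaces on the boxes. It is contained in the direct sum of the unrestricted ones. On each box, replace $h_t$ and the $\Lambda_k$ by constants. The relative error is uniformly small when the boxes are small.

The eigenvalues on a box are then $\sum_k\Lambda_k\nu^{(k)}_{i_k}/(nh_t)$. Those below $s$ have $i_k$ in a range of order $(n/\Lambda_k)^{a_k}$, which tends to infinity and is $o(K_k)$. Counting lattice points shows that their number is asymptotic to the volume of the box times $\omega_t(snh_t)^A\prod_k\Lambda_k^{-a_k}$, for either boundary condition. Summing, and then shrinking the boxes, proves the first claim for one term.

For distinct terms, the cross product $\int g_tg_{t'}h$ has a continuous kernel and hence defines a compact operator. Given $\eta>0$, we can therefore impose a fixed number of linear constraints after which $\int g^2h$ is within a factor $1\pm\eta$ of $\sum_t\int g_t^2h_t$. The constraints change $\mathcal C(s)$ by $O(1)$, so the counts for the terms add.

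Finally, replace $h$ by 1 and $\Lambda_k$ by its minimum, at the cost of constant factors. Centred terms are then orthogonal. The lower bound on $\nu_i$ gives $\mathcal C(s)\le C'\sum_t\prod_{k\in I_t}\{1+(sn/\min\Lambda_k)^{a_k}\}$, which implies the second claim. The third follows from the univariate Poincaré inequality and $\lambda_j\ge L_n$. ∎

Write $H_\lambda=X(B+S_\lambda)^{-1}X^{\mathsf T}$. Lemma 1, dominated convergence and $\log n=o(U)$ give

$$
\operatorname{tr}H_\lambda=\int_0^\infty\frac{\mathcal C(s)}{(1+s)^2}\,ds\sim N,\qquad E=\int_0^\infty\frac{\mathcal C(s)-M}{s(1+s)}\,ds\sim \frac NA. \tag{6}
$$

So $N$ approximates the effective degrees of freedom.

**Lemma 2.** *Let $e=y-X\beta_n$. Then*

$$
E=N/A+o_p(N),\qquad R=\|e\|^2+\sum_j\lambda_jJ_j(f)-\sigma^2N+o_p(N).
$$

*The first and second derivatives of both remainders with respect to $\rho$ are also $o_p(N)$.*

*Proof.* The first expansion is (6). For the second, write $\|v\|_\lambda^2=v^{\mathsf T}(B+S_\lambda)^{-1}v$ and $e=\epsilon+\delta$. Completing the square gives

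$$
R=\|e\|^2+\beta_n^{\mathsf T}S_\lambda\beta_n-\|X^{\mathsf T}\epsilon+X^{\mathsf T}\delta-S_\lambda\beta_n\|_\lambda^2. \tag{7}
$$

By (4), $\beta_n^{\mathsf T}S_\lambda\beta_n=\sum_j\lambda_jJ_j(f)+o(N)$, and $\|X^{\mathsf T}\delta\|_\lambda^2\le\|\delta\|^2=o_p(L_n)=o_p(N)$.

Next fix $j$ and $\eta>0$, and write $k=k(j)$, $r=r_k$. Choose a smooth function $\chi$, with compact support in $(0,1)^d$, within $\eta$ of $w_j\partial_k^rf$ in $L^2$. Integrating by parts and using (4), for large $n$ and all $\beta$,

$$
|\lambda_j\beta_n^{\mathsf T}S_j\beta|\le2\eta\lambda_j\|\partial_k^rg_\beta\|_{2}+\lambda_j\|\partial_k^r\chi\|_{2}\|g_\beta\|_{2}.
$$

With (3) and $\Lambda_k\ge c\lambda_j$ this gives $\|\lambda_jS_j\beta_n\|_\lambda\le C'\eta\lambda_j^{1/2}+O_p(\lambda_jn^{-1/2})$. Since $\lambda_j=o(n)$ and $\eta$ is arbitrary, $\|\lambda_jS_j\beta_n\|_\lambda^2=o_p(\lambda_j)=o_p(N)$.

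Given the covariates, $\|X^{\mathsf T}\epsilon\|_\lambda^2=\epsilon^{\mathsf T}H_\lambda\epsilon$ has mean $\sigma^2\operatorname{tr}H_\lambda$ and variance at most $C'\operatorname{tr}H_\lambda$. A grid of fixed mesh in $\rho$ has $O(\log^mn)$ points in the relevant range, while $N$ exceeds a power of $n$. So Chebyshev's inequality gives $\epsilon^{\mathsf T}H_\lambda\epsilon=\{1+o_p(1)\}\sigma^2N$ at all grid points simultaneously. The left side is monotone in each $\lambda_j$, and the mesh is arbitrary, so the approximation is uniform. This proves the expansion of $R$.

To differentiate, replace $\rho$ by $\rho+\zeta$, with complex $|\zeta_j|\le1/4$. Since $|e^{\zeta_j}-1|<1/3$, the change in $S_\lambda$ has norm at most $1/3$ when standardized by $B+S_\lambda$, or by $S_\lambda$ on its range. The right side of (7), with the squared norm read as a bilinear form, is therefore holomorphic in $\zeta$. After subtraction of $\|e\|^2$ it is $O_p(N)$.

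For $E$, eliminate the unpenalized coefficients and reparameterize so that $S_\lambda=I$. Let $\tilde B$ be the resulting Schur complement of $B$, let $Z$ be the change in $S_\lambda$, and put $W=\tilde B(I+\tilde B)^{-1}$. The change in $E$ is

$$
\log\det\{I-WZ(I+Z)^{-1}\}.
$$

We have $0\preceq W\preceq I$ and $\|Z(I+Z)^{-1}\|\le1/2$. The power series of this logarithm is therefore bounded in modulus by $\operatorname{tr}W\le\operatorname{tr}H_\lambda$.

The function $N$ also extends holomorphically, with modulus $O(N)$. Hence each remainder, divided by $N(\lambda)$, is holomorphic and bounded on a fixed polydisc. It tends to zero at the real points, by the expansions already proved, applied with $L_n/2$ and a larger $C$. By Montel's theorem and the identity theorem, its derivatives at the centre tend to zero, uniformly in $\lambda$. ∎

Define

$$
z_j(\lambda)=\frac{A}{1-A}\,\frac{\lambda_jJ_j(f)}{\sigma^2G_j(\lambda)} .
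$$

**Theorem 1.** *Under Assumptions 1 and 2, with $A<1$,*

$$
\lambda_j/\lambda_j^*=A+(1-A)z_j(\lambda)+o_p(1)
$$

*uniformly on $\Omega_n(C)$. The first derivatives of the remainder with respect to $\rho$ are also uniformly $o_p(1)$.*

*Proof.* If the variance is estimated then $\hat\sigma^2=(R-\sum_jD_jR)/(n-M+\sum_jD_jE)$. By Lemma 2 this is $\sigma^2+o_p(1)$, with derivatives $O_p(N/n)=o_p(1)$. Lemma 2 also gives

$$
D_jR=\lambda_jJ_j(f)+\sigma^2G_j+o_p(N),\qquad -D_jE=G_j/A+o_p(N),
$$

together with their first derivatives. Substitute in (5) and use $G_j\ge cN$. ∎

The constant $A$ in the theorem comes from noise. Fitted noise alone makes the denominator of (1) a fraction $A$ of the numerator, and only the rest of the denominator carries information about $f$.

### 2.1 The convergence factor, and comparison with EM

By the *convergence factor* we mean the spectral radius of the Jacobian of the update at a fixed point. Let $\bar\lambda$ be a positive solution of $z_j(\lambda)=1$, $j=1,\dots,m$. By homogeneity it is a fixed vector times $n^{A/(1+A)}$. Define

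$$
P_{jl}=\frac{\lambda_j\lambda_l}{(1+A)G_j}\,\frac{\partial^2N}{\partial\lambda_j\partial\lambda_l}\bigg|_{\bar\lambda},
$$

which does not depend on $n$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $A<1$, and that $\bar\lambda$ exists, as it always does when the terms are plain. With probability tending to one, (1) has a fixed point $\hat\lambda$ with $\hat\lambda_j/\bar\lambda_j\to1$. It is a stationary point of $l_r$, and attracts all starting values with $\log(\lambda/\bar\lambda)$ in a fixed neighbourhood of zero.*

*The matrix $P$ is stochastic, with eigenvalues in $(0,1]$. The Jacobian of $\rho\mapsto\rho^*$ at $\hat\lambda$ tends in probability to $I-(1-A^2)P$. So the convergence factor tends to*

$$
1-(1-A^2)\mu,
$$

*where $\mu$ is the least eigenvalue of $P$. For plain terms this limit is $A^2$ if all are univariate, and $A$ otherwise.*

*Proof.* The second derivatives of $N$ in $\lambda$ are non-negative. The function $\partial N/\partial\lambda_j$ is homogeneous of degree $-1-A$, so the rows of $P$ sum to one.

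For $v\in\mathbb R^m$ put $u_k=\sum_{j:k(j)=k}v_jw_j/\Lambda_k$. The second derivative of $\prod_k\Lambda_k^{-a_k}$ in direction $v$ is that product times $(\sum_k a_ku_k)^2+\sum_k a_ku_k^2$. By linear independence of the weights, $N$ has a positive definite Hessian. So $P$ is self-adjoint and positive definite in the inner product weighted by the $G_j$.

Since $z_j\propto(-\partial N/\partial\lambda_j)^{-1}$, we have $D_l\log z_j=(1+A)P_{jl}$ at $\bar\lambda$. The limiting map $\rho_j\mapsto\rho_j-\log\{A+(1-A)z_j\}$ therefore has Jacobian $I-(1-A^2)P$ there. As a function of $\rho-\bar\rho$ this map does not depend on $n$, and it is a contraction on a small ball in the weighted norm.

By Theorem 1, with probability tending to one, (1) is also a contraction of that ball into itself. Its fixed point and Jacobian converge to those of the limit. The fixed point is stationary for $l_r$ by (5).

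A plain term contributes $N_t\propto n^A\prod_{k\in I_t}\lambda_k^{-a_k}$ to $N$, and $G_k=a_kN_t$. Within the term, $\log z$ is therefore an affine function of $\rho$ with the invertible matrix $I+\mathbf 1a^{\mathsf T}$, where $a$ now denotes the vector of the term's $a_k$. So $\bar\lambda$ exists, and the term's block of $P$ is $(I+\mathbf 1a^{\mathsf T})/(1+A)$. This has eigenvalue 1 once, and eigenvalue $1/(1+A)$ with multiplicity $|I_t|-1$. ∎

The EM algorithm behaves quite differently. With $\sigma^2$ known, its Jacobian at $\hat\lambda$ is $I-\mathcal I^{-1}\nabla_\rho^2(-2l_r)$, where $\mathcal I_{jl}=\lambda_j\lambda_l\operatorname{tr}(S_\lambda^-S_jS_\lambda^-S_l)$ (Dempster, Laird and Rubin, 1977). The entries of $\mathcal I$ sum to $p-M$, while those of the Hessian are $O_p(N)$ by Lemma 2. The Rayleigh quotient at $\mathbf 1$ shows that the EM convergence factor is at least $1-O_p(N/p)$, which tends to one.

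### 2.2 The total number of steps

For a single plain term, put $\Gamma=\prod_k\theta_k^{-a_k}$. Then $z_j=\Gamma/\theta_j$, and Theorem 1 becomes (2). This is simple enough to follow from distant starting values.

**Theorem 3.** *Consider a single plain term under Assumptions 1 and 2, with $A<1$. Start (1) in $\Omega_n(C)$, without step length control, and let $\Theta$ be the initial value of $\max(1,\max_j\theta_j)$. With probability tending to one the iteration converges to $\hat\lambda$. For fixed $\eta>0$, the number of steps needed to reach $\max_j|\log(\lambda_j/\hat\lambda_j)|\le\eta$ is*

$$
\{1+o_p(1)\}\frac{\log\Theta}{\log(1/A)}+O_p(1).
$$

*In particular, if Assumption 2 holds with $L_n=1$, the number of steps from $\lambda=\mathbf 1$ is asymptotic to $A\log n/\{(1+A)\log(1/A)\}$.*

*Proof.* Work on an event where the error in Theorem 1 is uniformly $o(1)$. Then $\theta_j^*=\{1+o(1)\}\{A\theta_j+(1-A)\Gamma\}$ throughout $\Omega_n(C)$.

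We first check that the iterates stay in this set. Its upper constraints amount to a constant bound on the $z_j$. They also bound $\Gamma$, because $\Gamma^{1+A}=\prod_k z_k^{a_k}$. After a step, $\Gamma^*\le\{A^{-A}+o(1)\}\Gamma$ and $\theta_j^*\ge\{1-A-o(1)\}\Gamma$. So $z_j^*\le A^{-A}/(1-A)+o(1)$, and the upper constraints are preserved if $C$ is large, as we may assume. Also

$$
\{A-o(1)\}\theta_j\le\theta_j^*\le\{A+o(1)\}\theta_j+C'.
$$

Since $\bar\lambda_j/L_n\to\infty$, the lower constraints $\theta_j\le\bar\lambda_j/L_n$ are preserved too.

The displayed inequalities show that $\max_j\theta_j$ needs the stated number of steps to fall below a constant, and does so in that many. At that point $\theta_j=\Gamma/z_j\ge c$, so $\theta$ lies in a fixed compact set.

If all $\theta_j\in[1/T,T]$ with $T>1$, then $\Gamma\in[T^{-A},T^A]$, so (2) maps $\theta$ into the interior of that cube. By compactness, a bounded number of further steps reaches the neighbourhood in Theorem 2. ∎

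### 2.3 A correction that removes the linear rate

Aitken acceleration, as applied to EM by Louis (1982), needs an estimate of the Jacobian of the iteration. Here the whole map is known in advance, so we can solve it directly. Fix $Q>1$. For plain terms, compute $\lambda^*$ from (1), and for $j\in I_t$ set

$$
\hat z_j=\max\Big\{\frac{\lambda_j/\lambda_j^*-A}{1-A},\ \frac1Q\Big\},\qquad
\lambda_j^\dagger=\frac{\lambda_j}{\hat z_j}\prod_{k\in I_t}\hat z_k^{\,a_k/(1+A)}. \tag{8}
$$

The extra cost is $O(m)$ operations.

**Theorem 4.** *Suppose that all terms are plain, that $A<1$, and that Assumptions 1 and 2 hold. Update (8) has exactly the same fixed points as (1), and its convergence factor at $\hat\lambda$ tends to zero in probability.*

*For a single term, started at $\lambda\in\Omega_n(C)$, it converges to $\hat\lambda$ with probability tending to one. It reaches any fixed accuracy in at most $\{1+o_p(1)\}\log_+(1/\min_jz_j)/\log Q+O_p(1)$ steps.*

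*Proof.* Within a term, (8) is $\rho^\dagger=\rho-(I+\mathbf 1a^{\mathsf T})^{-1}\log\hat z$. So $\rho^\dagger=\rho$ if and only if $\hat z=\mathbf 1$, that is, $\lambda^*=\lambda$. Since $\log z=(I+\mathbf 1a^{\mathsf T})(\rho-\bar\rho)$, Theorem 1 gives

$$
z_j(\lambda^\dagger)=z_j/\hat z_j=\{1+o_p(1)\}\min(Qz_j,1).
$$

Near $\bar\lambda$ the maximum in (8) is attained by its first argument and the limiting map is constant. The Jacobian therefore tends to zero, by the derivative statement in Theorem 1.

The display also gives the step count, provided that the iterates stay in $\Omega_n(C)$. For large $C$ the upper constraints hold, because $z_j(\lambda^\dagger)\le2$. If $z_j\ge1/(2Q)$ then $z_j(\lambda^\dagger)\ge1/3$, and so $\lambda_j^\dagger\ge c\bar\lambda_j>L_n$. Otherwise $\hat z_j=1/Q$, and $\lambda_j^\dagger\ge Q^{1/(1+A)}\lambda_j>L_n$. ∎

### 2.4 Too many margins

A tensor product of four cubic splines, with second derivative penalties, has $A=1$. The restriction $A<1$ is not an artefact of the proof.

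**Theorem 5.** *Consider a single plain term with $1\le A<2$, under Assumptions 1 and 2, with $\sigma^2$ known. With probability tending to one, $l_r$ has a local maximum with every $\lambda_j$ of order $n^{A/(1+A)}$, at which the largest eigenvalue of the Jacobian of (1) tends to one.*

*Proof.* Restrict $\lambda/n^{A/(1+A)}$ to a compact subset of $(0,\infty)^m$. There $U$ has the order of the $\lambda_j$, so $U\ge cn^{1/2}$ and $p=o(U^2)$. Lemma 1 and the bound $\|X^{\mathsf T}\delta-S_\lambda\beta_n\|_\lambda^2=o_p(U)$ remain valid, with the same proofs.

Let $\Xi$ be the last squared norm in (7), minus $\sigma^2\operatorname{tr}H_\lambda$. It is holomorphic on the polydiscs used in Lemma 2. There the complex version of $H_\lambda$ has bounded norm and rank at most $p$. So the second moment of $\Xi$, given the covariates, is $O(p)+o_p(U^2)$. By Cauchy's integral formula, $\Xi$ and its derivatives are uniformly $o_p(U)$.

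Put $\varphi(s)=\log(1+1/s)-1/(1+s)$. Up to a term free of $\lambda$,

$$
F=-2l_r=\beta_n^{\mathsf T}S_\lambda\beta_n/\sigma^2+\sum_{s_i>0}\varphi(s_i)-\Xi/\sigma^2 .
$$

By Lemma 1 the sum is asymptotic to $\kappa U$, where $\kappa=\int_0^\infty s^{A-1}(1+s)^{-2}ds$ is finite. The function $\sum_j\lambda_jJ_j(f)/\sigma^2+\kappa U$ is strictly convex and coercive in $\rho$, with minimizer of the stated order. Taking the compact set to be a neighbourhood of that minimizer shows that $F$ has a local minimum nearby.

By (5), the Jacobian there is $I-\operatorname{diag}(\tau)^{-1}\nabla^2_\rho F$, where $\tau_j=-D_jE$. Its eigenvalues are real and at most one. Moving $\rho$ along $\mathbf 1$ rescales all the $s_i$, so

$$
\mathbf 1^{\mathsf T}\nabla_\rho^2F\,\mathbf 1=\sum_i\frac{2s_i}{(1+s_i)^3}+O_p(U)=O_p(U).
$$

On the other hand $\sum_j\tau_j=\operatorname{tr}H_\lambda-M$. Divided by $U$ this tends to infinity, by Lemma 1 and Fatou's lemma, because $\int_0^\infty s^A(1+s)^{-2}ds=\infty$. The Rayleigh quotient at $\mathbf 1$ completes the proof. ∎

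## 3 Exponential family responses

Now suppose that $y_i$, given $x_i$, has log likelihood $y_if(x_i)-\psi\{f(x_i)\}$, where $\psi$ is finite on $\mathbb R$ and $\psi''>0$. Poisson and logistic regression are examples. Wood and Fasiolo's update is then (1) with $\hat\sigma^2=1$, with $\hat\beta$ the penalized likelihood estimate, and with $B$ replaced by $B(\hat\beta)$, where $B(\beta)=X^{\mathsf T}\operatorname{diag}\{\psi''(X\beta)\}X$.

**Theorem 6.** *Replace the error model of Assumption 1 by this one. Suppose also that $f$ is continuous and that $p\,(n/L_n)^A=o(n)$. Then Theorems 1–4 hold with $\sigma^2=1$ and $h$ replaced by $h\,\psi''(f)$, except that $\hat\lambda$ need not be stationary for the Laplace approximate marginal likelihood.*

The extra condition on $p$ is compatible with Assumption 2 for every $A<1$, since $2A/(1+A)<1$. It permits $L_n=1$ only when $A<1/2$.

*Proof.* It suffices to prove Theorem 1. Let $B_0=X^{\mathsf T}\operatorname{diag}[\psi''\{f(x_i)\}]X$, which satisfies (3) with the new $h$. Put

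$$
v=X^{\mathsf T}\{y-\psi'(X\beta_n)\}-S_\lambda\beta_n,\qquad \tilde\beta=\beta_n+(B_0+S_\lambda)^{-1}v .
$$

We have $\sup|f_n-f|\to0$, so $y-\psi'(X\beta_n)=\epsilon+\delta$ with $\|\delta\|^2=o_p(L_n)$. Given the covariates, the $\epsilon_i$ are independent with variances $\psi''\{f(x_i)\}$ and bounded fourth moments.

The proof of Lemma 2 therefore applies to $R_0=\beta_n^{\mathsf T}S_\lambda\beta_n-v^{\mathsf T}(B_0+S_\lambda)^{-1}v$. Since $D_jR_0=\lambda_j\tilde\beta^{\mathsf T}S_j\tilde\beta$, this last quantity is $\lambda_jJ_j(f)+G_j+o_p(N)$, together with its first derivatives.

Let $|\gamma|^2=\gamma^{\mathsf T}(B_0+S_\lambda)\gamma$. If $|\gamma|^2=O_p(N)$ then $\sup g_\gamma^2=O_p(pN/n)=o_p(1)$. Hence $B(\beta)=\{1+o_p(1)\}B_0$, as quadratic forms, on any ball of radius $O_p(N^{1/2})$ about $\beta_n$. Such a ball contains $\tilde\beta$. The penalized score at $\tilde\beta$ thus has dual norm $o_p(N^{1/2})$, and concavity gives $|\hat\beta-\tilde\beta|=o_p(N^{1/2})$.

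Put $V=\{B(\hat\beta)+S_\lambda\}^{-1}$. Then

$$
D_l\hat\beta=-\lambda_lVS_l\hat\beta,\qquad D_l\tilde\beta=-\lambda_l(B_0+S_\lambda)^{-1}S_l\tilde\beta .
$$

These have norm $O_p(N^{1/2})$ and differ by $o_p(N^{1/2})$. So replacing $\tilde\beta$ by $\hat\beta$ changes $\lambda_j\tilde\beta^{\mathsf T}S_j\tilde\beta$, and its first derivatives, by $o_p(N)$.

For the numerator, the expansion of $E$ and of its derivatives used only (3). It therefore applies with $B(\hat\beta)$ held fixed. The dependence of $B(\hat\beta)$ on $\rho_l$ adds a term $\lambda_j\operatorname{tr}(V\dot BVS_j)$ to the derivative, where $\dot B=D_lB(\hat\beta)$.

The spline with coefficients $D_l\hat\beta$ is uniformly $o_p(1)$, so $\dot B$ lies between $\pm o_p(1)B(\hat\beta)$. Since $V\lambda_jS_jV\preceq V$, the added term is $o_p[\operatorname{tr}\{VB(\hat\beta)\}]=o_p(N)$. Taking the ratio as before proves the result. ∎

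## 4 Examples

All the examples use second derivative penalties, so that each covariate of a term contributes $1/4$ to $A$.

| Model | $A$ | Limiting factor | Steps per decimal digit |
|---|---|---|---|
| Additive model of univariate smooths | 1/4 | 1/16 | 0.8 |
| Tensor product, two covariates | 1/2 | 1/2 | 3.3 |
| Tensor product, three covariates | 3/4 | 3/4 | 8.0 |
| Tensor product, four to seven covariates (Theorem 5) | 1 to 7/4 | 1 | unbounded |
| Adaptive example below, linear weights | 1/4 | 11/16 | 6.1 |
| Adaptive example below, cubic weights | 1/4 | 319/336 | 44 |

The first row holds for any continuous positive joint density, so dependence between the covariates does not slow the iteration in the limit.

For a univariate adaptive smoother, put $\bar\Lambda=\sum_j\bar\lambda_jw_j$ and $u_j=\bar\lambda_jw_j/\bar\Lambda$. Differentiating $N$ gives

$$
P_{jl}=\frac{\int u_ju_l\,(h/\bar\Lambda)^A\,dx}{\int u_j\,(h/\bar\Lambda)^A\,dx}.
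$$

Take $h=1$ and $f(x)=x^2$. Let the weights be $m\ge8$ periodic uniform B-splines summing to one, with $m$ even. By symmetry the $\bar\lambda_j$ are equal, and $P$ is the circulant matrix with entries $m\int w_jw_l$.

For linear weights its non-zero row entries are $(1,4,1)/6$, so $\mu=1/3$. For cubic weights they are $(1,120,1191,2416,1191,120,1)/5040$, so $\mu=17/315$. Theorem 2 then gives the last two rows of the table. Overlap of the weights can thus cost far more iterations than adding a covariate.

The limit also shows when a step overshoots. Near $\hat\lambda$ all the limiting eigenvalues are positive, in line with Wood and Fasiolo's local result. Further away this changes. For a univariate smooth, (2) sends $\theta=1/16$ to $97/64$. A smoothing parameter sixteen times too large is replaced by one about a third too small.

## 5 Discussion

For plain smooths with a common $A<1$, and a rich enough basis, the generalized Fellner–Schall iteration has a limiting rate that can be read from the penalty orders before any data are seen. It remains linearly convergent at a fixed rate while EM slows without bound. Because the limit is explicit, it can also be inverted, and (8) removes the linear rate at negligible cost.

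The results are asymptotic, and I have not tested them by simulation. They require the effective degrees of freedom to be large, so for a smooth with only a few the constants can be no more than a guide. Update (8) is not guaranteed to increase $l_r$ in a finite sample, and in software it would need a safeguard. Nor have I shown that $\hat\lambda$ maximizes $l_r$ globally.

Several cases are not covered: terms with different values of $A$, a true function of zero or infinite roughness, adaptive smoothers whose limiting optimum is on the boundary, and the discrete approximations to the integrated penalties used in some software. The most useful extension would be to location, scale and shape models, where several linear predictors share one likelihood.
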